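\documentclass[a4paper,twoside,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{Lm}[Tm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent{\bf Proof}\ \ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{A short proof of random sampling stability in weighted reproducing kernel subspaces of $L_\nu^p(\mathbb{R}^d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract:}\ We give a short proof of the theorem of Jiang, Zhang and Li on random sampling of concentrated signals in a weighted reproducing kernel subspace of $L_\nu^p(\R^d)$, $1\le p<\infty$. As in their work, the weighted kernel is $O((1+\|x\|_1+\|y\|_1)^{-\alpha})$ with $\alpha>d$, and the sampling density is bounded above on $\R^d$ and bounded away from zero on the cube of concentration. We first show that this decay makes the whole space finite dimensional. Then we use Jensen's inequality to bound the sampling errors of all signals by a single integral, and finish with Markov's inequality. No truncation, covering numbers or chains of nets are needed, and the samples need not lie in a prescribed cube.

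{\bf MR(2000) Subject Classification:} 94A20, 46E30.

\section{Introduction}

A basic question about random sampling is whether the values of a signal at independent random points determine its norm up to constants. Positive answers are known for trigonometric polynomials \cite{BG1}, and for concentrated signals in bandlimited spaces \cite{BG2,BG3}, shift-invariant spaces \cite{FX} and reproducing kernel spaces \cite{LSX,PS1,PS2}. Jiang, Zhang and Li \cite[Theorem 4.5]{JZL} obtained such a result for weighted spaces, nonsymmetric kernels and general sampling densities.

The proof in \cite{JZL} truncates a frame expansion, estimates covering numbers of the truncated space, and applies Bernstein's inequality along an infinite chain of nets, as in \cite{BG2,PS1}. One net gives a shorter argument, but then the factor in front of the exponential in the probability estimate grows as the accuracy improves. Matrix concentration replaces the nets for $p=2$ in \cite{BG3,FX}. After a polynomial lifting it also does so for finite dimensional spaces and $p\le2$ in \cite{DK}, with a sharp dependence on the dimension that we do not pursue. The geometric method of \cite{LSX} gives a different inequality, with samples weighted by the measures of their Voronoi cells. Here we prove the theorem of \cite{JZL} for all $1\le p<\infty$, with its sampling bounds and its exponential rate, from the inequalities of H\"older, Bessel, Jensen and Markov.

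We keep the setting of \cite{JZL}. Functions are real valued, $1\le p<\infty$, and $C_R=[-R,R]^d$. The sampling points $x_1,\dots,x_n$ are independent and have a common density $\rho$ with
\begin{equation}\label{den}
c_\rho=\operatorname*{ess\,inf}_{x\in C_R}\rho(x)>0,\qquad C_\rho=\operatorname*{ess\,sup}_{x\in\R^d}\rho(x)<\infty.
\end{equation}
The weights $\omega$ and $\nu$ are continuous, even and positive, and
\begin{equation}\label{wt}
\omega(x+y)\le\omega(x)\omega(y),\qquad \nu(x+y)\le C_0\,\omega(x)\nu(y).
\end{equation}
We write $\|\cdot\|_p$ for the norm of $L^p(\R^d)$ and put $\|f\|_{L_\nu^p}=\|\nu f\|_p$.

Let $Tf(x)=\int_{\R^d}K(x,y)f(y)dy$ be an idempotent operator on $L_\nu^p(\R^d)$ whose kernel obeys
\begin{equation}\label{dec}
|K(x,y)|\,\omega(y-x)\le\frac{\widetilde C}{(1+\|x\|_1+\|y\|_1)^\alpha},\qquad \alpha>d.
\end{equation}
In particular, the norm
\[
\|K\|_{\mathcal W}=\max\Big\{\big\|\sup_z|K(z,\cdot+z)|\big\|_{L^1_\omega},\ \big\|\sup_z|K(\cdot+z,z)|\big\|_{L^1_\omega}\Big\}
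\]
is finite. In \cite{JZL}, the modulus of continuity of $K$ is also required to tend to zero in this norm. For us, that condition only serves to supply the frame by which the constants of \cite{JZL} are defined. Let $V_{K,p}\ne\{0\}$ be the range of $T$, each $f\in V_{K,p}$ being defined at every point by $f(x)=Tf(x)$. For $0<\delta<1$, the concentrated signals are the elements of
\[
V_{K,p}(R,\delta)=\Big\{f\in V_{K,p}:\int_{C_R}|f\nu|^p\,dx\ge(1-\delta)\|f\|_{L_\nu^p}^p\Big\}.
\]

The plan is as follows. Section 2 bounds the dimension of $V_{K,p}$ and recalls the constants of \cite{JZL}. Section 3 proves a deterministic averaging inequality for the unit ball of a finite dimensional space. Section 4 deduces the sampling inequality by taking an expectation.

\section{Dimension and constants of $V_{K,p}$}

Condition \eqref{dec} gives decay along the diagonal as well as away from it. So the classical bound for the multiplicity of an eigenvalue of an integral equation, by Bessel's inequality, applies to $Tf=f$. Put
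\[
q(y)=\frac{C_0\widetilde C}{(1+\|y\|_1)^{\alpha}},\qquad \kappa=\int_{\R^d}q(y)dy<\infty.
\]

\begin{Lm}\label{dim}
If $K$ satisfies \eqref{dec}, then $\nu f$ is bounded for each $f\in V_{K,p}$, and $\dim V_{K,p}\le\kappa^2$.
\end{Lm}
\pf By \eqref{wt} and \eqref{dec}, we can write $\nu(x)K(x,y)/\nu(y)=k(x,y)q(y)$ with $|k|\le1$. Thus every $u\in\nu V_{K,p}$ satisfies
\[
u(x)=\int_{\R^d}k(x,y)u(y)\,q(y)dy,\qquad x\in\R^d.
\]
Since $u\in L^p$ and $q\in L^1\cap L^\infty$, H\"older's inequality shows that $u$ is bounded. Hence $u\in L^2(q\,dy)$. If $u_1,\dots,u_m\in\nu V_{K,p}$ are orthonormal in $L^2(q\,dy)$, then Bessel's inequality gives
\[
\sum_{i=1}^m u_i(x)^2\le\int_{\R^d}k(x,y)^2q(y)dy\le\kappa.
\]
Integrating against $q(x)dx$, we get $m\le\kappa^2$.\epf

The theorem of \cite{JZL} is phrased in terms of the weighted form of the frame of Nashed and Sun \cite[Theorem A.2]{NS}. The rest of this section is needed only to compare our constants with theirs. The data that enter their statement are a lattice $\Lambda=\delta_0\mathbb Z^d$ with cell $Q=[-\delta_0/2,\delta_0/2]^d$, a kernel $K_{\delta_0}$ with $\|K_{\delta_0}\|_{\mathcal W}<\infty$, a function $h\in L^1_\omega(\R^d)$ and an upper frame bound $B_p$. The functions
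\begin{equation}\label{phi}
\phi_\lambda(x)=\delta_0^{-d/p}\int_{\R^d}\int_QK_{\delta_0}(x,y)K(y,\lambda+z)\,dz\,dy,\qquad\lambda\in\Lambda,
\end{equation}
satisfy $|\phi_\lambda(x)|\le h(x-\lambda)$, and each $f\in V_{K,p}$ has an expansion
\begin{equation}\label{frame}
f=\sum_{\lambda\in\Lambda}c_\lambda\phi_\lambda,\qquad \sum_{\lambda\in\Lambda}|c_\lambda\nu(\lambda)|^p\le B_p^p\|f\|_{L_\nu^p}^p.
\end{equation}
We fix any such data; the formulas for $K_{\delta_0}$ and $c_\lambda$ play no role. With $\Gamma=\delta_0^{-d/p}(\max_Q\omega)\|K_{\delta_0}\|_{\mathcal W}\|K\|_{\mathcal W}$, the constants of \cite{JZL} are
\begin{equation}\label{const}
C^*=B_pC_0\Gamma,\qquad C_K=C_0\Gamma^{1-1/p}\|h\|_{L^1_\omega}^{1/p}.
\end{equation}

\begin{Lm}\label{cmp}
The constants \eqref{const} satisfy $\|\nu f\|_\infty\le C^*\|f\|_{L_\nu^p}$ for all $f\in V_{K,p}$, and $B_pC_K\ge1$.
\end{Lm}
\pf We have $\omega(x-\lambda)\le\omega(x-y)\omega(y-\lambda-z)\omega(z)$, and the cubes $\lambda+Q$ tile $\R^d$. So \eqref{phi} gives $\sum_\lambda|\phi_\lambda(x)|\omega(x-\lambda)\le\Gamma$. Let $\|f\|_{L_\nu^p}=1$. By \eqref{frame}, \eqref{wt} and H\"older's inequality, for almost every $x$,
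\[
|f(x)\nu(x)|^p\le C_0^p\Gamma^{p-1}\sum_{\lambda\in\Lambda}|c_\lambda\nu(\lambda)|^p\,|\phi_\lambda(x)|\omega(x-\lambda).
\]
The right side is at most $(C^*)^p$, and its integral is at most $(B_pC_K)^p$.\epf

\section{Averaging inequality for the unit ball}

Let $E$ be a real vector space of bounded measurable functions on $\R^d$, of dimension $1\le D<\infty$, on which $\|\cdot\|_p$ is a norm. Let $S$ be its closed unit ball, and let $\mu$ be $D$-dimensional Lebesgue measure on $S$, normalized by $\mu(S)=1$.

The first lemma is a case of the variational inequality behind the PAC-Bayesian method \cite{Ca}. The device of shrinking a convex body towards one of its points appears in \cite{BK}.

\begin{Lm}\label{jen}
For every bounded Borel function $F$ on $S$, every $u\in S$ and $0<s\le1$,
\[
\int_SF\big((1-s)u+sv\big)\,d\mu(v)\le\ln\Big(s^{-D}\int_Se^F d\mu\Big).
\]
\end{Lm}
\pf By Jensen's inequality, the left side is at most $\ln\int_Se^{F((1-s)u+sv)}d\mu(v)$. The map $v\mapsto(1-s)u+sv$ sends $S$ into itself and has Jacobian $s^D$.\epf

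We now apply this lemma twice to replace a supremum by an integral. Zhivotovskiy \cite[proof of Proposition 2]{Zh} averaged over a product of two balls to treat bilinear forms, which corresponds to $p=2$. To reach every $p\ge1$, we combine his idea with integration along segments, as in the usual proof of Morrey's inequality (see \cite[Lemma 7.16]{GT}). The control of a random process by an integral of this kind goes back to \cite{GRR}. Write $a^\sharp=|a|^{p-1}\operatorname{sgn}a$, with $0^\sharp=0$.

\begin{Lm}\label{avg}
Let $\sigma$ be a finite signed measure on $\R^d$, and put
\[
G(a,b)=\int_{\R^d}a^\sharp b\,d\sigma,\qquad I=\int_S\int_Se^{G(a,b)}\,d\mu(b)\,d\mu(a).
\]
Then for all $u\in S$,
\[
\Big|\int_{\R^d}|u|^p\,d\sigma\Big|\le\frac43\ln\big((96ep)^DI\big).
\]
\end{Lm}
\pf Since $G(a,\cdot)$ is linear and $S=-S$, the function $G(a,\cdot)$ has $\mu$-mean zero, and
\[
g(a):=\tfrac78\max_{b\in S}G(a,b)=\tfrac78\max_{b\in S}|G(a,b)|.
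\]
Apply Lemma \ref{jen} to $G(a,\cdot)$ at a maximizing point, with $s=1/8$. This gives $e^{g(a)}\le8^D\int_Se^{G(a,b)}d\mu(b)$, and so
\begin{equation}\label{eg}
\int_Se^g\,d\mu\le8^DI.
\end{equation}

Next let $r=1/(12p)$, and for $v\in S$ put $u_s=(1-s)u+sv$. At each point of $\R^d$, the fundamental theorem of calculus gives
\[
|u|^p=u_r^\sharp u_r+p\int_0^ru_s^\sharp\,(u-v)\,ds.
\]
This includes $p=1$, because $s\mapsto|u_s(x)|$ is Lipschitz. Integration against $\sigma$ yields
\[
\frac78\Big|\int_{\R^d}|u|^p\,d\sigma\Big|\le g(u_r)+2p\int_0^rg(u_s)\,ds.
\]
Average over $v\in S$. By Lemma \ref{jen} and \eqref{eg}, the mean of the right side is at most
\[
\ln\big((8/r)^DI\big)+2p\int_0^r\ln\big((8/s)^DI\big)ds\le(1+2pr)\ln\big((8e/r)^DI\big).
\]
Since $1+2pr=7/6$ and $8e/r=96ep$, the lemma follows.\epf

\section{Random sampling inequality for $V_{K,p}(R,\delta)$}

We take for $\sigma$ a multiple of the centered empirical measure of the samples. Then $I$ is the only random variable that has to be estimated.

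\begin{Lm}\label{dev}
Let $E$ be as in Section 3, and suppose that $\|u\|_\infty^p\le H\|u\|_p^p$ for $u\in E$. Let $x_1,\dots,x_n$ be independent with density $\rho$ satisfying \eqref{den}, and let $0<t\le C_\rho$. Then
\begin{equation}\label{devi}
\Big|\sum_{j=1}^n|u(x_j)|^p-n\int_{\R^d}|u|^p\rho\,dx\Big|\le nt\qquad\text{for all }u\in S
\end{equation}
with probability at least $1-(96ep)^D\exp\big(-\frac{9nt^2}{64HC_\rho}\big)$.
\end{Lm}
\pf In Lemma \ref{avg}, take
\[
\sigma=\theta\Big(\sum_{j=1}^n\delta_{x_j}-n\rho\,dx\Big),\qquad\theta=\frac{3t}{8HC_\rho},
\]
where $\delta_x$ is the unit mass at $x$. For $a,b\in S$, the function $\psi=a^\sharp b$ has $\|\psi\|_\infty\le H$ and, by H\"older's inequality, $\|\psi\|_1\le1$. Hence $|\theta\psi(x_j)|\le1$ almost surely, and $\mathbb E[\psi(x_j)^2]\le HC_\rho$. As $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
\[
\mathbb E\,e^{\theta\psi(x_j)}\le\exp\big(\theta\,\mathbb E\psi(x_j)+\theta^2HC_\rho\big).
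\]
Independence and Fubini's theorem now give $\mathbb EI\le\exp(n\theta^2HC_\rho)$. By Lemma \ref{avg}, \eqref{devi} holds unless $(96ep)^DI>e^{3\theta nt/4}$. By Markov's inequality, this event has probability at most
\[
(96ep)^D\exp\Big(n\theta^2HC_\rho-\frac34\theta nt\Big)=(96ep)^D\exp\Big(-\frac{9nt^2}{64HC_\rho}\Big),
\]
as claimed.\epf

By Lemma \ref{dim}, we may take $E=\nu V_{K,p}$, with the finite constants
\begin{equation}\label{DHA}
D=\dim V_{K,p},\qquad H=\sup_{u\in S}\|u\|_\infty^p,\qquad A=(96ep)^D\le(96ep)^{\kappa^2}.
\end{equation}
Part (i) of the next theorem does not involve the frame. Part (ii) is \cite[Theorem 4.5]{JZL}, without its assumption that all samples lie in $C_M$.

In \cite{JZL} the factor $A$ is specified by its order $\exp(CN^d)$, where the positive integer $N=N(\varepsilon,M)$ is a truncation level and $C$ depends on the space. Our $A$ does not depend on $\varepsilon$ or $M$. It is at most $\exp(CN^d)$ for every $N\ge1$, with $C=\kappa^2\ln(96ep)$.

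\begin{Tm}\label{main}
Let $1\le p<\infty$, let $K$ satisfy \eqref{dec}, and let $x_1,\dots,x_n$ be independent with density $\rho$ satisfying \eqref{den}. Let $0<\gamma<1$, and let $H$ and $A$ be given by \eqref{DHA}.
\begin{enumerate}
\item[(i)] With probability at least $1-A\exp\big(-\frac{9\gamma^2nc_\rho^2}{64HC_\rho}\big)$, all $f\in V_{K,p}(R,\delta)$ satisfy
\begin{equation}\label{sharp}
nc_\rho(1-\delta-\gamma)\|f\|_{L_\nu^p}^p\le\sum_{j=1}^n|f(x_j)\nu(x_j)|^p\le n(c_\rho\gamma+C_\rho)\|f\|_{L_\nu^p}^p.
\end{equation}
\item[(ii)] Let $B_p$, $C^*$ and $C_K$ be the frame constants in \eqref{frame} and \eqref{const}. For $M>R$ and $0<\varepsilon<1$, put $\eta=\varepsilon/(2M)^{d/p}$ and
\begin{align*}
L(\varepsilon,\gamma)&=c_\rho\big(1-\delta-p(1+\varepsilon)^{p-1}\varepsilon-\gamma(B_pC_K)^p\big)-p(C^*+\eta)^{p-1}\eta,\\
U(\varepsilon,\gamma)&=(c_\rho\gamma+C_\rho)(B_pC_K)^p+p(C^*+\eta)^{p-1}\eta,\\
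B&=\min\Big\{\frac{\sqrt2}{2592\,p\,(C^*)^{p-1}},\ \frac{3}{2(C^*)^p}\Big\}.
\end{align*}
If $L(\varepsilon,\gamma)>0$, then with probability at least
\[
1-A\exp\Big(-B\frac{\gamma^2nc_\rho^2}{12C_\rho+2\gamma c_\rho}\Big),
\]
all $f\in V_{K,p}(R,\delta)$ satisfy
\begin{equation}\label{jzl}
nL(\varepsilon,\gamma)\|f\|_{L_\nu^p}^p\le\sum_{j=1}^n|f(x_j)\nu(x_j)|^p\le nU(\varepsilon,\gamma)\|f\|_{L_\nu^p}^p.
\end{equation}
\end{enumerate}
\end{Tm}
\pf (i) By homogeneity, it suffices to consider $f\in V_{K,p}(R,\delta)$ with $\|f\|_{L_\nu^p}=1$. For such $f$, \eqref{den} gives
\[
c_\rho(1-\delta)\le\int_{\R^d}|f\nu|^p\rho\,dx\le C_\rho.
\]
Now apply Lemma \ref{dev} with $E=\nu V_{K,p}$ and $t=\gamma c_\rho\le C_\rho$.

(ii) By Lemma \ref{cmp}, $B_pC_K\ge1$. Hence $L(\varepsilon,\gamma)\le c_\rho(1-\delta-\gamma)$ and $U(\varepsilon,\gamma)\ge c_\rho\gamma+C_\rho$, so \eqref{sharp} implies \eqref{jzl}. The same lemma gives $H\le(C^*)^p$, whence
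\[
\frac{B}{12C_\rho+2\gamma c_\rho}\le\frac{1}{8(C^*)^pC_\rho}\le\frac{9}{64HC_\rho}.
\]
Thus the probability in (i) is at least the one claimed in (ii).\epf

\end{document}
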